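\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}

\title{\bfseries\sffamily Universal Approximation of Stochastic Dynamics
without Error Propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\paragraph{Abstract}
We give a short proof of the theorem of Zhu, Tang and Kim that a one-layer
recurrent neural network (RNN) with Gaussian input approximates any discrete
stochastic dynamical system pathwise, on a finite horizon, with probability
tending to one. The proof is a single application of the Stone--Weierstrass
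theorem on the space of input histories. It does not invoke the approximation
theorem for feedforward networks, and it carries no error estimate from one
time step to the next. It covers every sigmoid activation, continuous or not,
every continuous system, and every input distribution. The companion theorem
for It\^o diffusions follows without a convergence theorem for the
Euler--Maruyama scheme.

\section{Introduction}

A deterministic RNN fed with white noise is a simple model for stochastic
dynamics. Zhu, Tang and Kim \cite{ZTK} justified this model by a universal
approximation theorem (UAT), on which they based their statistics-informed
neural network. Theorems of this kind are usually proved by making the network
either \emph{imitate} the state of the system or \emph{store} its inputs.

In the `imitation' strategy, the feedforward UAT \cite{Cybenko,HSW} is applied
to the update map. One must then keep the perturbed orbit in the region where
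the approximation is valid, control the accumulated error, change coordinates
to obtain an RNN, and absorb the nonlinear output map. This is the route of
Sch\"afer and Zimmermann \cite{SZ} and of \cite{ZTK}; see also
\cite{Sontag,GrO}.

The `storage' strategy builds a delay line and applies the feedforward UAT to
its contents. With rectified linear units the delay line is exact on bounded
sets, as in the multilayer construction of Bishop and Bonilla \cite{BB}. With a
general sigmoid each cell only approximates the identity, so errors again have
to be followed through time. Gonon and Ortega \cite{GoO} do this for Lipschitz
activations.

We observe that the network needs neither to imitate nor to store accurately.
It only has to \emph{tell different histories apart}, and for two given
histories a chain of single neurons does so. The resulting proof is simpler in
three respects. (I) The feedforward UAT, used three times in \cite{ZTK}, is not
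used. The only function we approximate by sigmoids is the exponential on an
interval. (II) There is no perturbed orbit, hence no Lipschitz constant,
confinement argument, or error recursion. (III) The update map and the output
map need no constructions of their own. They enter in one sentence, which says
that a composition of continuous maps is continuous.

The tools are classical. Hornik, Stinchcombe and White \cite{HSW} proved the
feedforward UAT from the Stone--Weierstrass theorem and a staircase
approximation, and the algebra spanned by exponentials of linear forms appears
in Diaconis and Shahshahani \cite{DS}. Separation of input histories was
combined with the Stone--Weierstrass theorem by Boyd and Chua \cite{BC} and by
Maass, Natschl\"ager and Markram \cite{MNM}. These two works are the closest in
spirit, but their models have a separate nonlinear readout. What we add is the
use of the \emph{pre-activations of RNNs} as the exponents, which makes the
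argument work for the one-layer RNN with linear readout. The contribution is
this proof. Approximation of general causal maps was already known in related
settings \cite{GrO,GoO,GoOs,BB}.

Section~\ref{sec:uat} describes the model, the results and the idea, and
Section~\ref{sec:conclusion} concludes. Formal statements and complete proofs
are in Appendix~\ref{app}.

\section{RNN as a Universal Approximator on the Space of Histories}
\label{sec:uat}

The target is an open dynamical system
\begin{equation}\label{system}
  s_{t+1}=g(s_t,x_t),\qquad y_t=h(s_t),
\end{equation}
with state $s_t\in\R^M$, input $x_t\in\R^I$ and output $y_t\in\R^N$. The
approximator is the one-layer RNN
\begin{equation}\label{rnn}
  r_{t+1}=\sigma(Ar_t+Bx_t-\theta),\qquad \hat y_t=Cr_t,\qquad r_0=Es_0 .
\end{equation}
The hidden state $r_t$ may have any finite dimension, and the fixed sigmoid
$\sigma$ acts on each coordinate. The matrices $A,B,C,E$ and the vector
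$\theta$ are deterministic and do not depend on $t$. As in \cite{ZTK}, the
network is initialized according to $s_0$; the matrix $E$ makes this choice
explicit. The main theorem of \cite{ZTK} (Proposition~1 and Theorem~3 there) is
the following.

\begin{proposition}\label{prop:gauss}
(Zhu, Tang \& Kim \cite{ZTK}, UAT for Gaussian inputs). Suppose that $g$ is
locally Lipschitz, $h$ is continuous, and the $x_t$ are i.i.d.\ Gaussian. Then
the outputs $y_1,\dots,y_T$ of \eqref{system} are matched pathwise, to any
accuracy and with probability arbitrarily close to $1$, by an RNN \eqref{rnn}
driven by the same inputs.
\end{proposition}

The formal version is Theorem~\ref{thm:main} in Appendix~\ref{app}, where $g$
need only be continuous. We regard $y_t$ as one function of the history
$(s_0,x_0,\dots,x_{t-1})$, defined on histories of all lengths at once. By a
pre-activation we mean a function $u=Cr_{t-1}+w\cdot x_{t-1}-c$ of the history,
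that is, a quantity that could be fed to one additional neuron. The proof
consists of three observations.
\begin{enumerate}
\item Pre-activations separate histories. One neuron registers a difference,
and further neurons relay it to the present.
\item Pre-activations form a vector space, so their exponentials span an
algebra. By the Stone--Weierstrass theorem this algebra approximates every
continuous function of the history.
\item Each $e^u$ is close to a staircase of sigmoids of $u$, and such a
staircase is exactly the output of an RNN.
\end{enumerate}
The approximation is uniform over bounded data, so we also recover
Proposition~2 of \cite{ZTK}.

\begin{proposition}
(UAT for bounded inputs). If $g$ and $h$ are continuous, $s_0$ is fixed, and
the inputs have compact support, then the approximation holds with
probability $1$.
\end{proposition}

\begin{proof}
In Theorem~\ref{thm:main}, $\Pr[\Omega_R]=1$ once $R$ is large.
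\end{proof}

\paragraph{UAT for diffusions.}
Let $W$ be a standard Wiener process in $\R^I$ and consider the equation
\begin{equation}\label{sde}
  \mathrm{d}X(t)=b(X(t))\,\mathrm{d}t+\Sigma(X(t))\,\mathrm{d}W(t),
  \qquad X(t)\in\R^M .
\end{equation}

\begin{proposition}\label{prop:sde}
(\cite[Proposition 3 and Theorem 4]{ZTK}, UAT for It\^o diffusions). Suppose
that $b$ and $\Sigma$ are locally Lipschitz and that the solution of
\eqref{sde} exists on $[0,T]$. Prescribe an accuracy and a failure probability.
On every sufficiently fine uniform grid, some RNN driven by the normalized
increments of $W$ approximates $X$ pathwise within these tolerances.
\end{proposition}

The proof in \cite{ZTK} passes through Gy\"ongy's convergence theorem for the
Euler--Maruyama scheme \cite{Gyongy}. Our argument does not need the target to
obey a recursion, so no scheme is required. The formal version is
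Theorem~\ref{thm:sde}.

\section{Conclusion}
\label{sec:conclusion}

We proved the UAT for stochastic dynamics by running the classical proof of the
feedforward UAT directly on histories. The case $T=1$ of Theorem~\ref{thm:main}
contains the feedforward UAT, so any proof of it has to do at least that much
work. The additional cost of recurrence is two ways of wiring networks together
and one separation argument, none of which involves an estimate. Like the proof
in \cite{ZTK}, ours gives no bound on the width of the network.

\begin{thebibliography}{99}

\bibitem{ZTK} Y.~Zhu, Y.-H.~Tang, and C.~Kim. Learning stochastic dynamics with
statistics-informed neural network. arXiv:2202.12278, 2022.

\bibitem{Cybenko} G.~Cybenko. Approximation by superpositions of a sigmoidal
function. \emph{Math. Control Signals Systems}, 2:303--314, 1989.

\bibitem{HSW} K.~Hornik, M.~Stinchcombe, and H.~White. Multilayer feedforward
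networks are universal approximators. \emph{Neural Networks}, 2:359--366, 1989.

\bibitem{SZ} A.~M.~Sch\"afer and H.~G.~Zimmermann. Recurrent neural networks
are universal approximators. In \emph{Artificial Neural Networks -- ICANN
2006}, pages 632--640. Springer, 2006.

\bibitem{Sontag} E.~D.~Sontag. Neural nets as systems models and controllers.
In \emph{Proc. Seventh Yale Workshop on Adaptive and Learning Systems}, pages
73--79, 1992.

\bibitem{GrO} L.~Grigoryeva and J.-P.~Ortega. Echo state networks are
universal. \emph{Neural Networks}, 108:495--508, 2018.

\bibitem{BB} A.~N.~Bishop and E.~V.~Bonilla. Recurrent neural networks and
universal approximation of Bayesian filters. In \emph{AISTATS}, 2023.
arXiv:2211.00335.

\bibitem{GoO} L.~Gonon and J.-P.~Ortega. Fading memory echo state networks are
universal. \emph{Neural Networks}, 138:10--13, 2021.

\bibitem{DS} P.~Diaconis and M.~Shahshahani. On nonlinear functions of linear
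combinations. \emph{SIAM J. Sci. Statist. Comput.}, 5:175--191, 1984.

\bibitem{BC} S.~Boyd and L.~O.~Chua. Fading memory and the problem of
approximating nonlinear operators with Volterra series. \emph{IEEE Trans.
Circuits Syst.}, 32:1150--1161, 1985.

\bibitem{MNM} W.~Maass, T.~Natschl\"ager, and H.~Markram. Real-time computing
without stable states: a new framework for neural computation based on
perturbations. \emph{Neural Computation}, 14:2531--2560, 2002.

\bibitem{GoOs} L.~Gonon and J.-P.~Ortega. Reservoir computing universality with
stochastic inputs. \emph{IEEE Trans. Neural Netw. Learn. Syst.}, 31:100--112,
2020.

\bibitem{Gyongy} I.~Gy\"ongy. A note on Euler's approximations.
\emph{Potential Analysis}, 8:205--216, 1998.

\bibitem{Stone} M.~H.~Stone. The generalized Weierstrass approximation theorem.
\emph{Math. Mag.}, 21:167--184 and 237--254, 1948.

\bibitem{Sugiura} S.~Sugiura, R.~Ariizumi, T.~Asai, and S.~Azuma.
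Nonessentiality of reservoir's fading memory for universality of reservoir
computing. \emph{IEEE Trans. Neural Netw. Learn. Syst.}, 35, 2024.

\bibitem{IW} N.~Ikeda and S.~Watanabe. \emph{Stochastic Differential Equations
and Diffusion Processes}. North-Holland, second edition, 1989.

\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Universal Approximation Theorem for Recurrent Neural Networks by
Separation of Histories}
\label{app}

We begin with three definitions and the one established result that the main
proof uses.

\begin{defn}
A \emph{sigmoid} is a bounded, nondecreasing, nonconstant function
$\sigma:\R\to\R$. It may have jumps and flat pieces.
\end{defn}

\begin{defn}
A \emph{history} of length $t\ge0$ is a point $(s_0,x_0,\dots,x_{t-1})$ of
$\cH_t=\R^M\times(\R^I)^t$. Let $\cH$ be the topological disjoint union of the
$\cH_t$, and let $\cH^+=\cH\setminus\cH_0$. We write points of $\cH^+$ as
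$(p,x)$, where $p\in\cH$ and $x$ is the last input.
\end{defn}

\begin{defn}
A real function \emph{separates} two points if it is continuous at both and
takes different values at them.
\end{defn}

\begin{theorem}\label{thm:sw}
(Stone--Weierstrass). Let $\cA$ be an algebra of bounded real functions on a
compact space $K$. Suppose that $\cA$ contains the constants and that any two
distinct points are separated by a member of $\cA$. Then every continuous
$F:K\to\R$ is a uniform limit of members of $\cA$.
\end{theorem}

For continuous $\sigma$ we need only the textbook case, in which the members of
$\cA$ are continuous. To cover sigmoids with jumps, we recall Stone's argument
\cite{Stone}, which applies unchanged. A Stone--Weierstrass theorem for
discontinuous functions is also used for reservoir computers in \cite{Sugiura}.

\begin{proof}
On bounded intervals $|v|$ is a uniform limit of polynomials, so the uniform
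closure of $\cA$ is closed under finite maxima and minima. For $p,q\in K$,
choose $a_{pq}\in\cA$ that is continuous at $p$ and $q$ and equals $F$ there
(an affine image of a separating function, or a constant if $p=q$). Fix
$\eps>0$ and $p$. Each $q$ has a neighborhood on which $a_{pq}>F-\eps$. By
compactness, the maximum $a_p$ of finitely many $a_{pq}$ exceeds $F-\eps$ on
$K$. It is continuous at $p$ with value $F(p)$, so $a_p<F+\eps$ near $p$. By
compactness again, the minimum of finitely many $a_p$ is within $\eps$ of $F$
on $K$.
\end{proof}

We now state and prove the main theorem.

\begin{theorem}\label{thm:main}
(UAT for RNN with stochastic inputs). Let $\sigma$ be a sigmoid, let $g$ and
$h$ be continuous, and let $T\in\mathbb{N}$. For all $R,\eps>0$ there is an RNN
\eqref{rnn} such that
\begin{equation}\label{goal}
  \max_{1\le t\le T}\|y_t-\hat y_t\|_\infty\le\eps
  \quad\text{whenever}\quad
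  \|s_0\|_\infty,\|x_0\|_\infty,\dots,\|x_{T-1}\|_\infty\le R .
\end{equation}
If $s_0,x_0,\dots,x_{T-1}$ are random, with any joint law, then the event
$\Omega_R$ on the right of \eqref{goal} satisfies $\Pr[\Omega_R]\to1$ as
$R\to\infty$. The same conclusions hold if, instead of obeying \eqref{system},
each $y_t$ is an arbitrary continuous function of $(s_0,x_0,\dots,x_{t-1})$.
\end{theorem}

The event $\Omega_R$ does not depend on $\eps$. Thus arbitrarily accurate
approximation is possible on an event whose probability tends to $1$ as the
compact set of admitted data grows. This is the meaning of ``asymptotically 1''
in \cite[Theorem 3]{ZTK}. The restriction to bounded data cannot be dropped,
since the outputs of \eqref{rnn} at times $t\ge1$ are bounded.

\paragraph{Proof of Theorem \ref{thm:main}.}
An RNN with scalar output defines a function on $\cH$, whose value at a history
of length $t$ is $\hat y_t$. Let $\cY$ be the set of all these functions. Let
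$\cU$ be the set of \emph{pre-activations}, namely the functions on $\cH^+$ of
the form
\[
  u(p,x)=f(p)+w\cdot x-c,\qquad f\in\cY,\quad w\in\R^I,\quad c\in\R .
\]
Networks can be combined in two ways.
\begin{itemize}
\item[(a)] \emph{$\cY$ is a vector space, and hence so is $\cU$.} Run two
networks side by side and take a linear combination of their outputs.
\item[(b)] \emph{For $u\in\cU$ and a linear form $\ell$ on $\R^M$, the function
equal to $\ell$ on $\cH_0$ and to $\sigma(u)$ on $\cH^+$ belongs to $\cY$.} To
the network computing $f$, add one neuron with $\rho_0=\ell(s_0)$ and
$\rho_{t+1}=\sigma(Cr_t+w\cdot x_t-c)$, and take $\rho_t$ as the output.
\end{itemize}

\paragraph{Claim.}
Any two distinct histories are separated by a member of $\cY$. If both lie in
$\cH^+$, they are also separated by a member of $\cU$.

\begin{proof}
We use induction on the length of the shorter history. If this length is $0$,
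apply (b) with a constant $u$ such that $\sigma(u)\ne0$. Choose $\ell$ to
distinguish the two histories if both lie in $\cH_0$, and $\ell=0$ otherwise.

Now let the histories be $(p,x)$ and $(p',x')$. If $x\ne x'$, a linear form in
the last input separates them. If $x=x'$, then $p\ne p'$, and by induction some
$f\in\cY$ separates $p$ and $p'$. In both cases some $u\in\cU$ separates the
two histories. Being monotone and nonconstant, $\sigma$ has continuity points
$\alpha,\beta$ with $\sigma(\alpha)\ne\sigma(\beta)$. Replace $u$ by a suitable
$\lambda u+\mu$, so that its values at the two histories are $\alpha$ and
$\beta$. Then $\sigma(u)$ separates them, and by (b) it extends to a member of
$\cY$.
\end{proof}

Let $K\subset\cH^+$ be the set of histories of lengths $1,\dots,T$ whose
coordinates all lie in $[-R,R]$. It is a union of $T$ cubes, hence compact. Let
$F:K\to\R$ assign to each history of length $t$ a fixed coordinate of $y_t$. On
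each cube $F$ is a composition of continuous maps, so $F$ is continuous. This
is all we use about the target.

Every $f\in\cY$ is linear on $\cH_0$ and bounded on $\cH^+$, so every $u\in\cU$
is bounded on $K$. Since $e^ue^{u'}=e^{u+u'}$, it follows from (a) that
\[
  \cA=\operatorname{span}\{e^u:u\in\cU\}
\]
is an algebra of bounded functions on $K$ containing the constants. By the
Claim and Theorem~\ref{thm:sw}, $F$ is a uniform limit of members of $\cA$.

It remains to approximate a single $e^u$ uniformly on $K$ by members of $\cY$.
Let $\bar\sigma=(\sigma-\inf\sigma)/(\sup\sigma-\inf\sigma)$. Given $\delta>0$,
choose an integer $m$ with $e^u\le m\delta$ on $K$. For large $\lambda$ we have
\begin{equation}\label{stair}
  \Bigl|\,e^u-\delta\sum_{k=1}^m
  \bar\sigma\bigl(\lambda(u-\log(k\delta))\bigr)\Bigr|\le3\delta
  \qquad\text{on }K .
\end{equation}
Indeed, $e^u$ is within $\delta$ of
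$\delta\sum_{k=1}^m\mathbf{1}[u>\log(k\delta)]$. Surround the $m$ points
$\log(k\delta)$ by disjoint open intervals. For large $\lambda$, the $k$-th
sigmoid is within $1/m$ of the $k$-th indicator whenever $u$ lies outside the
$k$-th interval. At each point of $K$ this leaves at most one index $k$, and
for that index the difference is at most $1$. This proves \eqref{stair}.

The sum in \eqref{stair} is a linear combination of functions $\sigma(u')$ with
$u'\in\cU$, the constant term being obtained from a constant $u'$. By (a) and
(b) it agrees on $\cH^+$ with a member of $\cY$. Hence some member of $\cY$ is
within $\eps$ of $F$ on $K$. Running one such network for each of the $N$
output coordinates gives \eqref{goal}.

Finally, the events $\Omega_R$ increase to the whole sample space, so
$\Pr[\Omega_R]\to1$. \qed

\bigskip

We turn to diffusions. With locally Lipschitz coefficients, a solution of
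\eqref{sde} is a strong solution \cite[Chapter IV, Theorem 3.1]{IW}. If it
exists on $[0,T]$, it therefore satisfies the hypotheses of the next theorem,
and Proposition~\ref{prop:sde} follows.

\begin{theorem}\label{thm:sde}
Let $X$ be a process in $\R^M$ with continuous paths on $[0,T]$. Suppose that
each $X(\tau)$ is measurable, up to null sets, with respect to $X(0)$ and
$(W(v))_{v\le\tau}$. For $n\in\mathbb{N}$ put $\Delta=T/n$, $t_i=i\Delta$, and
$\xi_i=(W(t_{i+1})-W(t_i))/\sqrt{\Delta}$. Given $\eps,\eta>0$, for every
sufficiently large $n$ there is an RNN \eqref{rnn} with $s_0=X(0)$ and inputs
$\xi_i$ such that
\[
  \Pr\Bigl[\max_{0\le i\le n}\|X(t_i)-\hat y_i\|_\infty>\eps\Bigr]\le\eta .
\]
\end{theorem}

\begin{proof}
We use a standard fact: a random vector that is measurable with respect to
countably many random variables is a limit in probability of continuous
functions of finitely many of them. (Truncate, apply L\'evy's upward martingale
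theorem, and use the density of bounded continuous functions in $L^1$ of a
Borel probability measure on Euclidean space.) By path continuity,
$(W(v))_{v\le\tau}$ is determined by countably many of its values, so the fact
applies to $X(\tau)$.

We make four replacements. Each has maximal error at most $\eps/4$ outside an
event of probability at most $\eta/4$.
\begin{enumerate}
\item Choose a partition $0=\tau_0<\dots<\tau_J=T$ and replace $X(t)$ by
$X(\tau_{k(t)})$, where $k(t)=\max\{k:\tau_k\le t\}$. A fine enough partition
works because the paths are uniformly continuous.
\item Replace each $X(\tau_k)$ by a continuous function $\Phi_k$ of $X(0)$ and
finitely many values $W(v)$ with $v\le\tau_k$.
\item Replace $\Phi_k$ by $\Phi_k^n$, obtained by rounding each of these times
$v$ down to the grid $\{t_i\}$. Every large $n$ works because
$\Phi_k^n\to\Phi_k$ almost surely. Fix such an $n$.
\item The variable $\Phi^n_{k(t_i)}$ involves only $X(0)$ and the values
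$W(t_j)=\sqrt{\Delta}\,(\xi_0+\dots+\xi_{j-1})$ with $j\le i$. It is thus a
continuous function of $(X(0),\xi_0,\dots,\xi_{i-1})$. By
Theorem~\ref{thm:main}, with horizon $n$ and large $R$, we may replace these
variables for $1\le i\le n$ by the outputs $\hat y_i$ of one RNN.
\end{enumerate}
Adding the errors and the probabilities gives the bound for $1\le i\le n$. To
include $i=0$, subtract two instances of (b) with the same $u$. This shows that
$\cY$ contains every function that is linear on $\cH_0$ and zero on $\cH^+$.
Since $s_0-\hat y_0$ is linear in $s_0$, adding such a function to each output
coordinate makes $\hat y_0=X(0)$ and changes no later output.
\end{proof}

The grid in Theorem~\ref{thm:sde} has to be refined as the tolerances shrink,
as it is in \cite{ZTK}. Already for the Ornstein--Uhlenbeck process, $X(t_1)$
is not a function of $X(0)$ and $\xi_0$. The grid also has to be chosen before
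$R$, because the probability that $n$ independent standard Gaussian inputs all
lie in a fixed cube tends to $0$ as $n\to\infty$.

\end{document}
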